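# Bias Reduction to All Orders at Singular Points of Subanalytic Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Combining estimates over a series of bandwidths reduces bias when the powers of the bandwidth in the bias are known. At a cusp or jump of the regression function, a corner of the support, or a zero of the design density, they are generally unknown, and smoothness theory offers only slow polynomial rates. We show that this loss is avoidable when the regression function and the design are subanalytic near the point of interest, under mild conditional moment bounds. At any given non-atomic point of the support, in any dimension, a single procedure estimates the limit of the local averages with standard error at most $n^{-1/2}(\log n)^{\kappa+o(1)}$. Its Wald interval is asymptotically exact. The exponent $\kappa$ is an explicit function of the type of the singularity. For types without logarithmic terms it cannot be improved, and no one power of $\log n$ serves all models. The guarantees are uniform when the type and bounds on the bias expansion are given, and pointwise in the model otherwise. We give extensions to real exponents, varying coefficients, variance functions, and means under weak overlap with a known propensity score. Simultaneous bands cannot in general attain the same rate.

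**Key words and phrases:** Confidence interval; Müntz polynomial; Richardson extrapolation; Singular design; Subanalytic function.

## 1. Introduction

Nonparametric regression estimators tuned for accuracy usually have a bias as large as their standard error. Their usual confidence intervals are then invalid, so the bias has to be removed before inference is made.

One way to remove it is to raise the order of the local polynomial or kernel. Another is to combine simple estimates computed at several bandwidths, as in the generalized jackknife of Schucany and Sommers (1977). Cheng, Huang, Liu and Peng (2018) regress local linear estimates on $h^2$ and take the intercept, which lowers the bias from order $h^2$ to $h^4$. They note that boundary points need a different regression, and ask which bandwidth series is best. Okuno and Shimodaira (2020) extrapolate nearest neighbour estimates in a similar way.

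These methods take the form of the bias from Taylor's theorem, which is of little help at a singular point. If the regression function behaves like $\|x-x_0\|^{1/2}$ in $d$ dimensions, Hölder theory gives the rate $n^{-1/(2+2d)}$ (Stone, 1980). Degenerate designs and irregular boundaries have been studied under smoothness assumptions by Gaïffas (2005), Cattaneo, Titiunik and Yu (2025), and Bertin and Klutchnikoff (2026). Rates within a logarithmic factor of $n^{-1/2}$ are known when the function is analytic at the point (Ibragimov and Has'minskii, 1983; Golubev, Levit and Tsybakov, 1996).

In this paper we show that nearly parametric inference remains possible where analyticity, differentiability and even continuity fail. We assume that the model is subanalytic. This allows, for example, rational powers, maxima, ratios, rectifier networks, jumps across algebraic surfaces, and designs on singular algebraic sets. The procedure is told neither the form of the singularity nor the intrinsic dimension. To our knowledge, no such result was previously available.

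The idea is that the numerator and denominator of a local average have convergent expansions in fractional powers of $h$ and powers of $\log h$. The pattern of exponents can be read from the bandwidth series. A number of terms of order $\log n$ can then be cancelled, which makes the bias smaller than any power of $n$ and multiplies the variance by only a power of $\log n$.

Several ingredients are borrowed. The expansions come from Comte, Lion and Rolin (2000) and Cluckers and Miller (2011); related expansions underlie singular learning theory (Watanabe, 2009). Our kernels are variants of Müntz–Legendre polynomials (Borwein, Erdélyi and Zhang, 1994). Finding exponents through annihilating filters goes back to Prony and Shanks (see Sidi, 2003), and such filters were used in adaptive estimation by Goldenshluger and Nemirovski (1997).

Section 2 presents the estimator and the upper and lower bounds. Section 3 gives extensions, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplement.

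## 2. Bias Reduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, and let $m(x)=\mathrm E(Y\mid X=x)$. Fix $x_0$ and put
$$R=\|X-x_0\|,\qquad D(h)=\mathrm P(R\le h),\qquad N(h)=\mathrm E\{Y1(R\le h)\}.$$
Write $\widehat D,\widehat N$ for the sample versions, so that $\widehat N(h)/\widehat D(h)$ is the local average with bandwidth $h$. The target is
$$\theta=\lim_{h\downarrow0}N(h)/D(h).$$
It equals $m(x_0)$ when $m$ is continuous at $x_0$.

"Subanalytic" always means globally subanalytic. A function has this property if its graph can be obtained from polynomials, and from analytic functions restricted to compact cubes, by finitely many equalities, inequalities, Boolean operations and projections. We assume the following on some closed ball $U$ centred at $x_0$.

**(a)** The function $m$ is subanalytic on $U$. The law of $X$ restricted to $U$ is the image of a measure $f(u)\,du$ on some $\mathbb R^p$ under a map $\xi$, where $f$ and $\xi$ are subanalytic.

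**(b)** The point $x_0$ is in the support of $X$, and $\mathrm P(X=x_0)=0$.

**(c)** For some $C_0$, $\mathrm E(Y^4\mid X)\le C_0$ and $\mathrm{Var}(Y\mid X)\ge1/C_0$ when $X\in U$.

A *type* is a quadruple $T=(a,q,L,\ell)$, with $a>0$ rational and with integers $q\ge1$ and $L\ge\ell\ge0$. Put
$$\delta=2/q,\qquad \kappa=\kappa(T)=aq(L+1)/2 .$$
A model *has type $T$* if, for some $h_0\in(0,1]$ and all $0<h\le h_0$,
$$D(h)=\sum_{j\ge0}\sum_{l=0}^Lc_{jl}h^{a+j\delta}(\log h)^l,\qquad N(h)=\sum_{j\ge0}\sum_{l=0}^Lc'_{jl}h^{a+j\delta}(\log h)^l, \tag{2.1}$$
where $\sum_{j,l}(|c_{jl}|+|c'_{jl}|)h_0^{j\delta}<\infty$, $c_{0\ell}\ne0$, and $c_{0l}=c'_{0l}=0$ for $l>\ell$. In that case $\theta=c'_{0\ell}/c_{0\ell}$. The number $a$ is the local dimension of the design.

**Proposition 1.** *Under (a)–(c) the model has a type, so $\theta$ exists. All its types share $a$ and $\ell$, and one of them, denoted $T^*$, minimizes both $q$ and $L$.*

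We define kernels through their Mellin transforms. Let $W$ be a real rational function that is bounded at infinity and has all its poles in $(-\infty,0)$. Expand $W(z)/z=\sum\beta_{tl}(z+t)^{-l-1}$ in partial fractions. The *kernel of $W$* is
$$w(u)=\sum\beta_{tl}\,u^t(-\log u)^l/l!\quad(0<u\le1),\qquad w(u)=0\quad(u>1).$$
It is bounded, $w(0+)=W(0)$, and $z\int_0^1w(u)u^{z-1}du=W(z)$ for $\mathrm{Re}\,z>0$.

Given a largest bandwidth $H$, put $w_i=w(R_i/H)$ and
$$\widehat\theta=\frac{\sum_iw_iY_i}{\sum_iw_i},\qquad \widehat s^{\,2}=\frac{\sum_iw_i^2(Y_i-\widehat\theta)^2}{(\sum_iw_i)^2}. \tag{2.2}$$
We have $n^{-1}\sum_iw_iY_i=w(1)\widehat N(H)-\int_0^1w'(u)\widehat N(uH)\,du$, and likewise for the denominator. Thus $\widehat\theta$ combines the local averages with bandwidths $h\le H$, using signed weights of total mass one.

For a type $T$, take $J=\lceil\log n\rceil$ and
$$W(z)=\Big(\frac{a-z}{\delta+z}\Big)^{\ell}\prod_{j=1}^J\Big(\frac{a+j\delta-z}{j\delta+z}\Big)^{L+1}. \tag{2.3}$$
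Let $H\to0$ with $\log(1/H)=o(\log\log n)$, for instance $H=1/\log\log n$.

Let $\mathcal P(T,h_0,C_0)$ consist of all laws, subanalytic or not, that satisfy (c) on the ball of radius $h_0$ and satisfy (2.1) with $\sum(|c_{jl}|+|c'_{jl}|)h_0^{j\delta}\le C_0$ and $|c_{0\ell}|\ge1/C_0$.

**Theorem 1.** *Uniformly over $\mathcal P(T,h_0,C_0)$, and for every $\varepsilon>0$,*
$$(\widehat\theta-\theta)/\widehat s\ \to\ \mathcal N(0,1)\ \text{ in distribution},\qquad \widehat s=O_p\{n^{-1/2}(\log n)^{\kappa+\varepsilon}\}. \tag{2.4}$$
*If $\ell=0$, then also $\widehat s=O_p\{H^{-a/2}n^{-1/2}(\log n)^\kappa\}$.*

We next estimate the type from the bandwidth series $2^{-k}$. Let $k_0=\lceil(\log n)^{2/3}\rceil$ and $G=(\log n)^{1/2}$. For a polynomial $\phi(\zeta)=\sum_i\phi_i\zeta^i$ and a function $F$ of the bandwidth, write
$$(\phi F)_k=\sum_i\phi_iF(2^{-k-i}).$$
Say that $\phi$ *fits* $F$ if $|(\phi F)_k|\le n^{-1/4}$ for $k_0\le k\le2k_0$. For each type let
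$$\phi_T(\zeta)=(\zeta-2^{-a})^\ell\prod_{j\ge1:\ a+j\delta\le G}(\zeta-2^{-a-j\delta})^{L+1}.$$
Accept $T$ if $(\zeta-2^{-a})\phi_T$ fits both $\widehat D$ and $\widehat N$, while $\phi_T$ does not fit $\widehat D$.

Enumerate all types so that, for fixed $a$ and $\ell$, increasing $q$ or $L$ moves a type later in the list. Let $\widehat T$ be the first accepted type among the first $n$, or the first type if none is accepted.

**Theorem 2.** *Under (a)–(c), $\mathrm P(\widehat T=T^*)\to1$. The estimator (2.2)–(2.3) computed with $\widehat T$ satisfies (2.4) with $\kappa=\kappa(T^*)$. In particular, the interval $\widehat\theta\pm z_{1-\alpha/2}\widehat s$ has limiting coverage $1-\alpha$.*

For the lower bound, fix $T=(a,q,L,0)$. Let $x_0=0$, let $\mathrm P(X\le x)=x^a$ on $[0,1]$, and let $Y-m(X)$ be standard normal and independent of $X$. Let $\mathcal B$ be the Banach space of functions
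$$m(x)=\theta+\sum_{j\ge1}\sum_{l=0}^Lb_{jl}x^{j\delta}(\log x)^l,\qquad \|m\|_{\mathcal B}=|\theta|+\sum_{j,l}2^j|b_{jl}|<\infty .$$
Every bounded subset of $\mathcal B$ lies in some $\mathcal P(T,1,C_0)$. When $L=0$, all these models satisfy (a)–(c).

**Theorem 3.** *Let $r_n=n^{-1/2}(\log n)^\kappa$. There is $c>0$, depending only on $T$, such that every sequence of estimators $\widetilde\theta_n$ has the following properties.*

*(i) For every open ball $O\subset\mathcal B$ and all large $n$, $\sup_{m\in O}\mathrm P_m(|\widetilde\theta_n-\theta|>cr_n)\ge3/8$.*

*(ii) Let $\mathcal S$ be an infinite set of sample sizes. Every $m$ outside a meagre subset of $\mathcal B$ satisfies $\mathrm P_m(|\widetilde\theta_n-\theta|>cr_n)>1/4$ for infinitely many $n\in\mathcal S$.*

**Remark 1.** Theorems 2 and 3 determine all universal rates. There is an estimator with error $O_p(\rho_n)$ in every model satisfying (a)–(c) if and only if
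$$\log(\sqrt n\,\rho_n)/\log\log n\to\infty .$$
Sufficiency follows from Theorem 2. If the condition fails, then $\rho_n\le n^{-1/2}(\log n)^C$ on an infinite set $\mathcal S$, and Theorem 3(ii) applies with $a=1$, $L=0$ and $q>2C$.

**Remark 2.** For $\ell=0$, the weights have the least variance among all weights that cancel the same terms with the same largest bandwidth, under the limiting design $du^a$. Put
$$\Pi_J=\prod_{j=1}^J\{1+a/(j\delta)\}^{L+1}\asymp J^\kappa .$$
Suppose $v$ is orthogonal in $L^2(du^a)$ to $u^{j\delta}(\log u)^l$ for $1\le j\le J$ and $l\le L$. Then $\int vw\,du^a=\Pi_J\int v\,du^a$. The proof of Theorem 3 shows that $\int w^2du^a=1$. Hence $\int v^2du^a\ge\Pi_J^2(\int v\,du^a)^2$, with equality for $v=w$. For $a=q=J=1$ and $L=0$, the setting of Cheng et al. (2018), this recovers the classical kernel $(3-5u^2)/2$ and the variance factor $9/4$.

**Remark 3.** Theorem 1 requires no coefficient other than $c_{0\ell}$ to be nonzero. A multiple of $q$ and an upper bound on $L$ therefore suffice for uniform coverage. No smoothness is needed in directions tangent to the spheres around $x_0$. Theorem 2, in contrast, concerns each fixed model.

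**Remark 4.** The proofs use only $(R,Y)$. We may take $R$ to be any nonnegative subanalytic function of $X$, provided (a) and (c) hold on $\{R\le h_0\}$ and zero is a non-atomic point of the support of $R$. Setting $R=1$ on the untreated side gives one-sided limits in a regression discontinuity design, including at corners. Setting $R=1/\|X\|$ gives limits at infinity.

## 3. Extensions and Applications

In this section $v_n\to\infty$ is any prescribed sequence, however slow.

### 3.1 Extension to Real Exponents

Subanalytic functions have rational exponents. The following condition also allows $\|x\|^{\sqrt2}$, or beta designs with arbitrary parameters.

**(a′)** Condition (a) holds, except that $m$ and $f$ may be finite sums of products of subanalytic functions and of real powers and logarithms of positive subanalytic functions. In addition, $|m(x)-m(x_0)|\le C\|x-x_0\|^\epsilon$ on $U$ for some unknown $C,\epsilon>0$.

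Write the sample size as $2n$, and compute $\widehat D,\widehat N$ from the first half. Find the smallest $K\le n$ for which some $\lambda\in([0,K]\cap n^{-1}\mathbb Z)^K$ makes
$$\phi_\lambda(\zeta)=\prod_{i=1}^K\prod_{0\le j\le KG}(\zeta-2^{-\lambda_i-j/K})$$
fit both $\widehat D$ and $\widehat N$. Take the first such $\lambda$ in lexicographic order. Let $\widehat\Gamma$ be the multiset $\{\lambda_i+j/K:i\le K,\ j\ge0\}$, which is empty if no fit exists.

Put $\widehat a=-k_0^{-1}\log_2\widehat D(2^{-k_0})$. Choose integers $M\to\infty$ with $M\le\min(v_n^{1/3},\log\log n)$, and set
$$W(z)=\prod_{g\in\widehat\Gamma:\ \widehat a+1/M\le g\le\log n}\Big(\frac{g-z}{g+z}\Big)^M,\qquad H=(\log n)^{-M^2}.$$
Compute (2.2) from the second half of the sample.

**Theorem 4.** *Under (a′), (b) and (c), $\{\widehat\theta-m(x_0)\}/\widehat s\to\mathcal N(0,1)$ in distribution, and $\widehat s=o_p\{n^{-1/2}(\log n)^{v_n}\}$.*

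### 3.2 Varying Coefficient Models and Variance Functions

Replace $Y$ by a vector $Z$, and require the fit in the definition of $\widehat T$ for each coordinate of $\widehat N$. Now $\theta$ and $\widehat\theta$ are vectors. For a real function $\Psi$, let
$$\widehat s_\Psi^{\,2}=\sum_iw_i^2\{\nabla\Psi(\widehat\theta)^T(Z_i-\widehat\theta)\}^2\Big/\Big(\sum_iw_i\Big)^2 .$$

**Corollary 1.** *Suppose that each coordinate of $Z$ satisfies (a), (b) and the fourth moment bound in (c). Let $\Psi$ be twice continuously differentiable near $\theta$, with $\mathrm{Var}\{\nabla\Psi(\theta)^TZ\mid X\}$ bounded away from zero on $U$. Then (2.4) holds for $\Psi(\widehat\theta)$, $\Psi(\theta)$ and $\widehat s_\Psi$, with $\kappa$ given by the smallest common type.*

For the varying coefficient model $Y=V^T\alpha(X)+\text{error}$, take $Z=(VV^T,VY)$ and $\Psi(\Omega,b)=(\Omega^{-1}b)_1$. Then $\Psi(\theta)=\alpha_1(x_0)$ if $\alpha$ is continuous at $x_0$ and the limiting $\Omega$ is nonsingular. The coefficients may have different singularities.

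For the variance function, take $Z=(Y,Y^2)$ and $\Psi(\theta)=\theta_2-\theta_1^2$. This equals $\mathrm{Var}(Y\mid X=x_0)$ if the conditional mean and variance are continuous at $x_0$. A cusp in the mean changes only the power of $\log n$.

### 3.3 Means under Weak Overlap

Suppose $Y$ is observed only when an indicator $\Delta$ equals one, with $\Delta$ independent of $Y$ given $X$. The propensity score $e(X)=\mathrm P(\Delta=1\mid X)$ is known. When it approaches zero, inverse probability weighting can converge at a slow polynomial rate (Khan and Tamer, 2010; Ma and Wang, 2020). The trimming threshold then plays the role of a bandwidth.

Take $J$ and $H$ as in Section 2. Choose $M\to\infty$ so that $Q=M!$ satisfies $QM\le\min(v_n^{1/2},\log\log n)$. Let $w$ be the kernel of
$$W(z)=\prod_{j=1}^{QJ}\Big\{\frac{1-z/(j/Q)}{1+z/(2+j/Q)}\Big\}^M .$$
Let $\widehat\mu$ and $\widehat s$ be the sample mean and the usual standard error of the variables $\Delta_iY_i[1-w\{e(X_i)/H\}]/e(X_i)$.

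**Theorem 5.** *Suppose that (a) and (c) hold with $U=\mathbb R^d$, that $e$ is subanalytic, and that $e(X)>0$ almost surely. Then $(\widehat\mu-\mathrm EY)/\widehat s\to\mathcal N(0,1)$ in distribution, and $\widehat s=o_p\{n^{-1/2}(\log n)^{v_n}\}$.*

No moment condition on $1/e(X)$ is needed.

### 3.4 Simultaneous Confidence Bands

In Theorem 2 the point $x_0$ is given in advance. This restriction cannot be removed.

**Proposition 2.** *Let $X$ be uniform on $[0,1]$, let the errors be independent standard normal, and let $m_t(x)=|x-t|^{2/3}$. Suppose that a jointly measurable simultaneous band has asymptotic coverage at least $1-\alpha>1/2$ for every $t\in(0,1)$. Then, for some $t$, its width at $x=t$ is not $o_p(n^{-1/3})$ under $m_t$.*

## 4. Examples

Table 1 lists a valid type for several models. Each follows by expanding the integrals $D$ and $N$ in polar coordinates or, in the last row, in the coordinates $(x_1,x_2)=(s,ts^2)$.

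**Table 1.** Types and exponents at $x_0=0$.

| Regression function | Design | $(a,q,L,\ell)$ | $\kappa$ |
|---|---|---|---|
| analytic | positive analytic density on $\mathbb R^d$ | $(d,1,0,0)$ | $d/2$ |
| analytic | uniform on $[0,1]$ | $(1,2,0,0)$ | $1$ |
| rectifier network | positive analytic density on $\mathbb R^d$ | $(d,2,0,0)$ | $d$ |
| analytic function of $\lVert x\rVert^{1/2}$ | uniform on the unit ball of $\mathbb R^d$ | $(d,4,0,0)$ | $2d$ |
| analytic | uniform on $\{0\le x_1\le1,\ \lvert x_2\rvert\le x_1^2\}$ | $(3,2,0,0)$ | $3$ |

The first row has the familiar exponent for analytic functions. In the fourth, the Hölder rate $n^{-1/(2+2d)}$ is replaced by $n^{-1/2}(\log n)^{2d+o(1)}$.

Logarithms are needed in (2.1) even for rational functions. If $X$ is uniform on $[0,1]^2$ and $m(x)=x_2^4/(x_1+x_2^2)$, then $N(h)\asymp h^5\log(1/h)$.

## 5. Summary

Under (a)–(c), extrapolation in the bandwidth removes the bias to all orders. At a given point, the dimension and the singularities then affect the rate only through logarithmic factors.

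The results are asymptotic, and we have not studied finite sample performance. The exponent $\kappa$ can be large, and the selection rule was designed for ease of proof. Coverage after selection is not claimed to be uniform, and a singularity close to $x_0$ but distinct from it makes $h_0$ small. It remains open whether $\kappa$ is optimal for individual subanalytic models with $L>0$, and whether Theorem 5 extends to an unknown propensity score.

## Supplement: Proofs

The letter $C$ denotes constants that do not depend on $n$. Inequalities are asserted for large $n$.

### S.1 Expansions and proof of Proposition 1

A function is *constructible* if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. It is *power-constructible* if real powers of positive subanalytic functions are also allowed. We use two published facts.

1. If $g(h,u)$ is constructible and integrable in $u$ for every $h$, then $\int g(h,u)\,du$ is constructible (Cluckers and Miller, 2011). The same holds for power-constructible functions (Cluckers, Comte, Rolin and Servi, 2024).
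2. For small $h>0$, a subanalytic function of $h$ equals a convergent Laurent series in $h^{1/q}$, for some $q$, with finitely many negative powers (van den Dries, 1986).

Apply the first fact to $f(u)1\{\|\xi(u)-x_0\|\le h\}$ and to its product with $m(\xi(u))$. It shows that $D$ and $N$ are constructible under (a), and power-constructible under (a′).

By the second fact, a positive subanalytic function of $h$ is $ch^r$ times a convergent series in $h^{1/q}$ with constant term one. Taking its powers and logarithm, we find that $F=D$ and $F=N$ have the form
$$F(h)=\sum_{\gamma\in\Gamma}h^\gamma P_\gamma(\log h),\qquad \sum_\gamma\|P_\gamma\|h_0^\gamma<\infty . \tag{S.1}$$
Here the $P_\gamma$ are nonzero polynomials of degree at most some $L$, and $\|\cdot\|$ is the sum of absolute coefficients. The set $\Gamma$ lies in finitely many increasing arithmetic progressions with a common step $1/q$. Under (a), its elements are rational.

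The terms $h^\gamma(\log h)^l$ are strictly ordered as $h\downarrow0$. Hence the expansion is unique, and a nonzero $F$ is asymptotic to its leading term. By (b), $D>0$ and $D(0+)=0$, so the leading term of $D$ is a multiple of $h^a(\log h)^\ell$ with $a>0$. By (c), $|N|\le CD$, so $N$ has no term of larger order. Under (a) this gives (2.1).

The admissible $q$ are those for which $q(\gamma-a)/2$ is an integer for every exponent $\gamma$. The admissible $L$ are those at least as large as every degree. These are separate conditions, so $T^*$ exists. ∎

### S.2 Three lemmas

Let $w$ be the kernel of $W$, and let $H\le h_0/2$. We have $\int_0^Hw(r/H)\,d(r^z)=H^zW(z)$. Differentiating in $z$ and summing by dominated convergence gives, for $F$ as in (S.1),
$$\int_0^Hw(r/H)\,dF(r)=\sum_{\gamma}P_\gamma(\partial_z)\{H^zW(z)\}\big|_{z=\gamma}. \tag{S.2}$$

**Lemma 1.** *Let $s\ne0$, and let $v$ be a finite linear combination of functions $u^t(\log u)^l$ with $t>-s$. Put $V(z)=z\int_0^1v(u)u^{z-1}du$. For $p\in\{2,4\}$,*
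$$\int_0^1|v(u)|^pu^{ps-1}du\le C_s\sup_{\mathrm{Re}\,z=s}|V(z)|^p .$$

*Proof.* The function $v(e^{-x})e^{-sx}1(x>0)$ has Fourier transform $V(s+iy)/(s+iy)$. Apply the Hausdorff–Young inequality to the inverse transform, noting that $1/(s+iy)$ lies in $L^2\cap L^{4/3}$. ∎

**Lemma 2.** *Let the law and the nonrandom kernel depend on $n$. Suppose that (c) holds on $\{R\le H\}$ with a fixed $C_0$, and that $\theta$ is bounded. Suppose also that, for some $A_n=n^{o(1)}$,*
$$|\mathrm E\,w_1(Y_1-\theta)|\le n^{-1},\qquad |\mathrm Ew_1|\ge A_n^{-1},\qquad \mathrm Ew_1^4\le A_n .$$
*Then $(\widehat\theta-\theta)/\widehat s\to\mathcal N(0,1)$. With probability tending to one, $\widehat s$ is within constant factors of $(\mathrm Ew_1^2/n)^{1/2}/|\mathrm Ew_1|$. Even without the variance lower bound in (c), $\widehat\theta-\theta=O_p(n^{-1/3})$.*

*Proof.* Put $\eta_i=w_i(Y_i-\theta)$ and $\tau^2=\mathrm E\eta_1^2\le C\,\mathrm Ew_1^2$. By Chebyshev's inequality, $\sum w_i/(n\mathrm Ew_1)\to1$ in probability. It follows that
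$$\widehat\theta-\theta=\sum\eta_i\Big/\sum w_i=O_p(n^{-1/3}).$$

The variance lower bound gives $\tau^2\ge\mathrm Ew_1^2/C_0\ge A_n^{-2}/C_0$. Also $\mathrm E\eta_1^4\le CA_n$. Therefore $\sqrt n\,\mathrm E\eta_1/\tau\to0$ and $\mathrm E\eta_1^4/(n\tau^4)\to0$. Lyapunov's theorem gives $\sum\eta_i/(\sqrt n\,\tau)\to\mathcal N(0,1)$, and Chebyshev's inequality gives $\sum\eta_i^2/(n\tau^2)\to1$ in probability.

Replacing $\theta$ by $\widehat\theta$ changes $(\sum\eta_i^2)^{1/2}$ by at most $|\widehat\theta-\theta|(\sum w_i^2)^{1/2}=o_p(\sqrt n\,\tau)$. ∎

**Lemma 3.** *Assume (c). Let $F$ be $D$ or $N$, with expansion (S.1), and put $\nu_\gamma=1+\deg P_\gamma$. Fix $C_1$ and $\gamma_0\in\Gamma$, and let $\zeta_0=2^{-\gamma_0}$. With probability tending to one, the following hold for all monic $\phi$ of degree at most $C_1G$ with all roots in $(0,1]$.*

*(i) If $2^{-\gamma}$ is a root of multiplicity at least $\nu_\gamma$ for each $\gamma\in\Gamma\cap(0,G]$, then $|(\phi\widehat F)_k|\le n^{-3/10}$ for $k_0\le k\le2k_0$. This also holds when $\Gamma$ is empty.*

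*(ii) If $\phi=(\zeta-\zeta_0)^i\widetilde\phi$ with $0\le i<\nu_{\gamma_0}$, and $\phi$ fits $\widehat F$, then $|\widetilde\phi(\zeta_0)|\le n^{-1/5}$.*

*Proof.* Let $F_G$ be the part of (S.1) with $\gamma\le G$. For $k_0\le k\le3k_0$,
$$|F(2^{-k})-F_G(2^{-k})|\le Ck^L(2^{-k}/h_0)^G\le n^{-1},$$
because $k_0G/\log n\to\infty$. By Chebyshev's inequality and a union bound, with probability tending to one, $|\widehat F(2^{-k})-F_G(2^{-k})|\le n^{-1/3}$ for all these $k$. We work on this event.

A monic polynomial of degree $O(G)$ with roots in $(0,1]$ has degree below $k_0$ and coefficient norm at most $2^{O(G)}=n^{o(1)}$. The factor $(\zeta-2^{-\gamma})^{\nu_\gamma}$ annihilates the term $h^\gamma P_\gamma(\log h)$. This proves (i).

For (ii), let
$$\widetilde\psi=\prod_{\gamma\in\Gamma\cap(0,G],\ \gamma\ne\gamma_0}(\zeta-2^{-\gamma})^{\nu_\gamma},\qquad \psi=(\zeta-\zeta_0)^{\nu_{\gamma_0}-1-i}\,\widetilde\psi .$$
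Since $\phi$ fits, $|(\psi\phi\widehat F)_{k_0}|\le n^{-1/4+o(1)}$. Hence the same bound holds with $F_G$ in place of $\widehat F$.

The factor $(\zeta-\zeta_0)^{\nu_{\gamma_0}-1}$ maps the $\gamma_0$ term to the sequence $c\zeta_0^k$, with a fixed $c\ne0$. Thus
$$(\psi\phi F_G)_{k_0}=c\,\zeta_0^{k_0}\,\widetilde\psi(\zeta_0)\,\widetilde\phi(\zeta_0).$$
We have $\zeta_0^{k_0}=n^{-o(1)}$. Each of the $O(G)$ linear factors of $\widetilde\psi(\zeta_0)$ is bounded away from zero, so $|\widetilde\psi(\zeta_0)|\ge n^{-o(1)}$. This proves (ii). ∎

### S.3 Proof of Theorem 1

It suffices to check Lemma 2 along any sequence of laws in the class. All constants below depend only on $T,h_0,C_0$ and $\epsilon$.

On $\mathrm{Re}\,z=s\ge0$, the modulus of $(a+j\delta-z)/(j\delta+z)$ is at most $1+(a-2s)_+/(j\delta)$. The first factor of (2.3) is bounded there. Hence
$$\sup_{\mathrm{Re}\,z=s}|W(z)|\le CJ^{(a-2s)_+(L+1)/\delta}. \tag{S.3}$$

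*Bias.* Apply (S.2) to $D$ and to $N-\theta D$. The terms with $1\le j\le J$ vanish, because $W$ has a zero of order $L+1$ at $a+j\delta$. For $j>J$, Cauchy's estimate on a circle of radius $\delta/2$ and (S.3) bound the derivatives of $H^zW(z)$ by $CH^{a+j\delta-\delta/2}$. These terms therefore sum to at most $C(H/h_0)^{J\delta}\le n^{-2}$.

At $z=a$, the function $W$ has a zero of exact order $\ell$, with $|W^{(\ell)}(a)|=\ell!(a+\delta)^{-\ell}\Pi_J^{-1}$. The $j=0$ polynomial of $N-\theta D$ is zero or has degree below $\ell$. Thus
$$|\mathrm E\,w_1(Y_1-\theta)|\le n^{-2},\qquad |\mathrm Ew_1|=|c_{0\ell}|H^a|W^{(\ell)}(a)|+O(n^{-2})\asymp H^aJ^{-\kappa}.$$

*Moments.* Termwise differentiation gives $D'(r)\le Cr^{a-\epsilon-1}$ on $(0,h_0/2]$ for each $\epsilon\in(0,a)$. When $\ell=0$, we may also take $\epsilon=0$. Lemma 1 with $s=(a-\epsilon)/p$, together with (S.3), gives
$$\mathrm Ew_1^2\le CH^{a-\epsilon}J^{2\epsilon(L+1)/\delta},\qquad \mathrm Ew_1^4\le CJ^C .$$

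Lemma 2 now gives asymptotic normality and
$$\widehat s=O_p\big\{n^{-1/2}H^{-(a+\epsilon)/2}J^{\kappa+\epsilon(L+1)/\delta}\big\}.$$
Both bounds on $\widehat s$ follow, since $1/H=(\log n)^{o(1)}$. ∎

### S.4 Proofs of Theorem 2 and Corollary 1

Fix a candidate $T$ and a number $\zeta_0>0$. Remove all factors $\zeta-\zeta_0$ from either of the two polynomials used to test $T$. The remaining polynomial has modulus at least $n^{-o(1)}$ at $\zeta_0$, because it has $O(G)$ factors, each bounded away from zero.

By Lemma 3, with probability tending to one, each test therefore has the following outcome. The polynomial fits $\widehat F$ if it has a root of multiplicity at least $\nu_\gamma$ at $2^{-\gamma}$ for every exponent $\gamma\le G$ of $F$. It does not fit if some fixed exponent lacks this multiplicity.

Thus $(\zeta-2^{-a})\phi_T$ fits both paths exactly when all terms of $D$ and $N$ are among those allowed in (2.1). Given this, $\phi_T$ fails to fit $\widehat D$ exactly when $c_{0\ell}\ne0$. So $T$ is accepted if and only if it is a type of the model, with probability tending to one.

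Only finitely many candidates precede $T^*$, and none is a type of the model. Hence $\mathrm P(\widehat T=T^*)\to1$. On this event the estimator coincides with that of Theorem 1 for $T^*$, which proves Theorem 2.

For Corollary 1, the same argument selects the smallest common type. Apply Theorem 1 to the response $\nabla\Psi(\theta)^TZ$. By Lemma 2, its standard error is at least of order $n^{-1/2}$, and $\|\widehat\theta-\theta\|=O_p(n^{-1/3})$. The Taylor remainder of $\Psi(\widehat\theta)$ is therefore negligible. Replacing $\nabla\Psi(\theta)$ by $\nabla\Psi(\widehat\theta)$ changes the square root of the numerator of $\widehat s_\Psi^{\,2}$ by $o_p\{(n\mathrm Ew_1^2)^{1/2}\}$, which is also negligible. ∎

### S.5 Proof of Theorem 3

Let $w_J$ be the kernel of (2.3) with $\ell=0$ and an arbitrary $J$. It belongs to $\mathcal B$, and $w_J(0)=\Pi_J$. Since $|W|=1$ on $\mathrm{Re}\,z=a/2$, Plancherel's identity gives
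$$\mathrm Ew_J(X)^2=\frac a{2\pi}\int\frac{dy}{a^2/4+y^2}=1 .$$

We next bound the coefficients of $w_J$. On the circle $|z+j\delta|=\delta/2$, with $1\le i,j\le J$,
$$|a+i\delta-z|\le CJ,\qquad |i\delta+z|\ge(\delta/2)\max(1,|i-j|).$$
Moreover, $\prod_i\max(1,|i-j|)=(j-1)!\,(J-j)!\ge(J-1)!/2^{J-1}$. Hence $|W(z)/z|\le C^J$ on each circle, and Cauchy's formula gives $\|w_J\|_{\mathcal B}\le C^J$.

Take $J=\lfloor b\log n\rfloor$ with $b>0$ small, and put $p_n=w_J/(2\sqrt n)$. Then $\|p_n\|_{\mathcal B}\to0$, and $p_n(0)>2cr_n$ for some $c>0$. The Kullback–Leibler divergence between the samples under $m$ and $m+p_n$ is $1/8$, so their total variation distance is at most $1/4$. Writing $\pi_n(m)=\mathrm P_m\{|\widetilde\theta_n-m(0)|>cr_n\}$, we obtain
$$\pi_n(m)+\pi_n(m+p_n)\ge3/4 .$$
This proves (i).

Convergence in $\mathcal B$ implies uniform convergence, and hence convergence of the sample laws in total variation for fixed $n$. By Fatou's lemma, $\pi_n$ is lower semicontinuous. So each set
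$$\{m:\ \pi_n(m)\le1/4\ \text{ for all } n\in\mathcal S,\ n\ge n_0\}$$
is closed. By (i), it has empty interior. The union over $n_0$ is meagre, which proves (ii). Its complement is dense by Baire's theorem. ∎

### S.6 Proof of Theorem 4

Let $\Gamma$ be the set of exponents of $D$ and $N$ together, and let $a=\min\Gamma$. The Hölder condition in (a′) implies that $\theta=m(x_0)$ and that all exponents of $N-\theta D$ exceed $a$.

*Step 1: locating the exponents.* Choose a multiple $K^*$ of $q$ so large that $\lambda\in[0,K^*]^{K^*}$ can list the first exponent of each progression $L+1$ times. Lemma 3(i) applies to this $\phi_\lambda$. Rounding $\lambda$ to the grid changes the coefficients of $\phi_\lambda$ by $n^{-1+o(1)}$ in total. So the selected $K$ is at most $K^*$ with probability tending to one.

For each $K\le K^*$, the set $\Gamma$ splits into finitely many classes modulo $1/K$. Let $\gamma$ be the least element of a class. Lemma 3(ii) with $i=0$ gives $|\phi_\lambda(2^{-\gamma})|\le n^{-1/5}$ for the selected $\lambda$.

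Each of the $K$ fitted progressions has at most one point at distance less than $1/(2K)$ from $\gamma$. All the other points together contribute a factor of at least $n^{-o(1)}$. Hence some point of $\widehat\Gamma$ is within $n^{-\eta}$ of $\gamma$, where $\eta=1/(6K^*)$. Shifting by positive multiples of $1/K$ extends this to every $\gamma\in\Gamma$.

Since $D(2^{-k_0})\asymp2^{-ak_0}k_0^\ell=n^{-o(1)}$, we also have $|\widehat a-a|\le C(\log k_0)/k_0\le1/(2M)$ with probability tending to one. Condition on a first half-sample with all these properties. The bounds below are uniform over such half-samples.

*Step 2: exponents above $a$.* We have $|W|\le1$ on $\mathrm{Re}\,z\ge0$. Let $\gamma\in\Gamma$ satisfy $a<\gamma\le\log n-1$. Then $\gamma-a$ is bounded away from zero, so the nearby point of $\widehat\Gamma$ appears in the product defining $W$.

Therefore $|W|\le(2n^{-\eta}/a)^M$ on $|z-\gamma|=n^{-\eta}$. By Cauchy's estimate, the derivatives of $H^zW(z)$ at $\gamma$, up to order $L$, are at most
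$$Cn^{\eta L}(2n^{-\eta}/a)^MH^\gamma\le n^{-2}H^\gamma .$$
For $\gamma>\log n-1$, a circle of radius one gives the bound $CH^{\gamma-1}$. Hence all the terms of (S.2) with $\gamma>a$ sum to $O(n^{-2})$. In particular, $|\mathrm E\,w_1(Y_1-\theta)|\le n^{-1}$.

*Step 3: the denominator.* The zeros $g$ of $W$ satisfy $g-a\ge1/(2M)$, and lie in at most $K^*$ progressions. Summing over the multiset in the product gives
$$\sum_g(g-a)^{-1}\le C(M+\log\log n)\le C\log\log n .$$
It follows that $W(a)=\prod_g\{1+2a/(g-a)\}^{-M}\ge(\log n)^{-CM}$.

It also follows that $|W'/W|\le\Lambda:=CM\log\log n$ on $|z-a|\le1/(4M)$. Cauchy's estimate on $|z-a|=1/\Lambda$ then gives $|W^{(i)}(a)|\le C\Lambda^iW(a)$ for $i\le\ell$.

Since $\Lambda/|\log H|=O(1/M)$, the term $\gamma=a$ in (S.2) for $D$ equals $H^aW(a)(\log H)^\ell\{c+o(1)\}$ with $c\ne0$. Thus $|\mathrm Ew_1|\ge(\log n)^{-CM^2}=n^{-o(1)}$.

Finally, $D'(r)\le Cr^{a/2-1}$ and Lemma 1 give $\mathrm Ew_1^4\le C$. Lemma 2 gives conditional asymptotic normality and $\widehat s=O_p\{n^{-1/2}(\log n)^{CM^2}\}$. Since $M^2=o(v_n)$, the theorem follows. ∎

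### S.7 Proof of Theorem 5

Let $R=e(X)$, $D(h)=\mathrm P(R\le h)$ and $N(h)=\mathrm E\{m(X)1(R\le h)\}$. As in S.1, both have expansions (S.1), possibly empty, with positive rational exponents. In particular, $D'(r)\le C/r$ near zero.

On $\mathrm{Re}\,z\ge-1$,
$$|W(z)|\le A:=\prod_{j\le QJ}(1+2Q/j)^M\le(3QJ)^{2QM}\le(\log n)^{4QM}=n^{o(1)}.$$
Eventually every exponent $\gamma\le J$ is a zero of $W$ of order $M>L$. By (S.2) and Cauchy's estimate,
$$|\mathrm E\widehat\mu-\mathrm EY|=\Big|\int_0^Hw(r/H)\,dN(r)\Big|\le CAH^{-1}(H/h_0)^J\le n^{-1}.$$

Since $W(0)=1$, the function $1-w$ contains only powers $u^t$ with $t>2$, multiplied by logarithms. Lemma 1 with $s=-1$ gives $\int_0^1|1-w|^4u^{-5}du\le CA^4$. The fourth moment of a summand is therefore at most
$$C\,\mathrm E[\{1-w(R/H)\}^4R^{-3}]\le CH^{-3}\Big(1+\int_0^1|1-w|^4u^{-4}du\Big)\le CH^{-3}A^4 .$$
Conditioning on $(X,\Delta)$ shows that its variance is at least $\mathrm P(R>H)/C_0$, which tends to $1/C_0$.

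Lyapunov's theorem and Chebyshev's inequality now apply as in Lemma 2. They give asymptotic normality and $\widehat s=O_p(n^{-1/2}H^{-3/4}A)=o_p\{n^{-1/2}(\log n)^{v_n}\}$. ∎

### S.8 Proof of Proposition 2

Suppose that the width at $t$ is $o_p(n^{-1/3})$ for every $t$. Let $s=c/\sqrt n$. The derivative of $|x|^{2/3}$ is locally square integrable, so the sample laws under $m_t$ and $m_{t+s}$ are within $Cc$ in total variation.

Let $p_n(t)$ be the probability, under $m_t$, that the band misses $m_t$ at $t$ or at $t-s$. By assumption, $\limsup_np_n(t)\le\alpha$.

An interval that contains $m_t(t)=0$ and is shorter than $s^{2/3}$ excludes $m_{t+s}(t)=s^{2/3}$. Hence, for each $t$,
$$p_n(t)+p_n(t+s)\ge1-Cc-o(1).$$
Average over $t\in[1/4,1/2]$. The shift changes the average of $p_n$ by $O(s)$, so the reverse Fatou lemma gives $2\alpha\ge1-Cc$. This is false for small $c$. ∎

## References

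Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Borwein, P., Erdélyi, T. and Zhang, J. (1994). Müntz systems and orthogonal Müntz–Legendre polynomials. *Transactions of the American Mathematical Society* 342, 523–542.

Cattaneo, M. D., Titiunik, R. and Yu, R. (2025). Estimation and inference in boundary discontinuity designs: distance-based methods. Preprint.

Cheng, M.-Y., Huang, T., Liu, P. and Peng, H. (2018). Bias reduction for nonparametric and semiparametric regression models. *Statistica Sinica* 28, 2749–2770.

Cluckers, R., Comte, G., Rolin, J.-P. and Servi, T. (2024). Mellin transforms of power-constructible functions. *Advances in Mathematics* 459.

Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal* 156, 311–348.

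Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics* 44, 884–888.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics* 14, 1–27.

Goldenshluger, A. and Nemirovski, A. (1997). Adaptive de-noising of signals satisfying differential inequalities. *IEEE Transactions on Information Theory* 43, 872–889.

Golubev, Y. K., Levit, B. Y. and Tsybakov, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* 2, 167–181.

Ibragimov, I. A. and Has'minskii, R. Z. (1983). Estimation of distribution density. *Journal of Soviet Mathematics* 21, 40–57.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115, 1851–1860.

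Okuno, A. and Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *Advances in Neural Information Processing Systems* 33.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *Journal of the American Statistical Association* 72, 420–423.

Sidi, A. (2003). *Practical Extrapolation Methods.* Cambridge University Press.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics* 8, 1348–1360.

van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society* 15, 189–193.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.
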